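# The price of independent links in active planning: Worst-case laws and a conditional planner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planners for cooperative localization often weight each future topology by a product of single-link probabilities, although links that share a robot are dependent. This paper determines how wrong that can be for $N$ identical planar robots with independent isotropic Gaussian errors, disk links and fixed noise variances. The cost is a weighted trace of linearized Kalman covariances, and worst cases are taken over sensing ranges, weights and unbounded controls.

For a bounded horizon, the product of exact link probabilities underestimates the expected cost by a worst-case factor of order $N^{2/3}(\log N)^{-5/6}$. The plan it selects can lose the same factor, even against the maximum-likelihood planner. For all horizons $L\le N$, with no anchors or a fixed number of at least two, we determine the worst underestimate up to a constant, and the worst overestimate and regret up to a factor $O(\log^2(2L))$.

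We also give a randomized polynomial-time planner for leaders with prescribed controls and followers with listed candidates. It allows any anchors and any Gaussian initial belief of bounded covariance norm. Its expected approximation ratio under the true topology law is $O(L)$, independently of $N$. A ratio $L^{1-\varepsilon}$ is impossible unless NP = RP.

## I. Introduction

A team that plans its motion in order to localize well cannot know which range measurements it will receive. Its objective is therefore an average over future network topologies. Zhang, Zhang, Siegwart and Chung [1] argued that more accurate topology probabilities lead to better plans, and developed the APSE algorithm for the probability of one link. To pass from links to topologies, they assumed independence across pairs and across time. They left the examination of this assumption open.

Separate sensors do not make links independent. Suppose that a leader lies just outside the range of two crowds, each of order $N$ robots, and that every link has probability $N^{-2/9}$. The product model expects about $N^{7/9}$ measurements and a variance of about $N^{-7/9}$. But a single displacement of the leader, of probability about $N^{-1/9}$, removes all links to one crowd. The prediction is too small by a factor of about $N^{2/3}$.

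The **key finding** is that, for identical robots and a bounded horizon, no formation is worse. Longer horizons follow a law with three regimes. Put

$$
\gamma(\ell)=\begin{cases}\ell+2/3,&0\le \ell\le 2/9,\\ 1-(1-\sqrt{2\ell})^2,&2/9\le\ell\le 1/2,\\ 1,&\ell\ge 1/2.\end{cases}
$$

There are two contributions.

1) **The price of independence (Theorem 1).** In the model of Section III, with horizon $L=N^\ell$ and $0\le\ell\le1$, the worst-case factors are as follows, up to $N^{o(1)}$.

| | No anchors | Fixed number $M\ge2$ of anchors |
|---|---|---|
| Underestimate of the cost | $N^{\gamma(\ell)}$ | $N^{\ell+2/3}$ |
| Overestimate of the cost | $N^{\ell}$ | $N^{\ell}$ |
| Regret of the selected plan | $N^{\gamma(2\ell)}$ | $N^{\ell+\gamma(\ell)}$ |

Without anchors, no two plans differ in cost by more than a factor $N$. From $L=N^{1/4}$ on, the product model therefore has essentially no better guarantee than an arbitrary choice. The extremal scenarios use large ranges and controls. Proposition 1 gives milder ones.

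2) **A planner that accounts for the dependence (Theorems 2 and 3).** Given the initial positions and the leaders' trajectories, the links of a leader at one time really are independent. For prescribed leader controls and listed follower candidates, this yields a convex program built from single-link probabilities. Its approximation ratio does not depend on $N$, and its linear growth in $L$ is essentially optimal unless NP = RP.

## II. Related Work

**Belief Space Planning:** The maximum-likelihood (ML) assumption [2] amounts here to using the topology of the nominal trajectory. Probabilistic links are treated as independent in [1], [3], [4], and a recent planner credits scheduled measurements with range-dependent weights [5]. Teo [6] shows that a pairwise approximation of a team objective can select the wrong plan. Filtering with independent or Markovian losses is studied in [7], [8]. We know of no earlier matching bounds on the error that link independence causes in a localization objective.

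**Dependent Links:** Inwood et al. [9] compute network-state probabilities for Gaussian connection functions, and Izadimoein et al. [10] model dependent links by copulas. The closest concept to ours is the price of correlations of Agrawal et al. [11], which compares a product law with the worst law having the same marginals. Here the joint law must come from Gaussian robot motion, and this restriction produces the exponents above. The extremal conditional link probability has the one-factor distribution of Vasicek's credit model [12]. Its extremality follows from Borell's inequality [13], [14].

**Cooperative Localization and Sensor Selection:** The drift of an anchor-free team's centroid is classical [15], as is convex relaxation for sensor selection [16]. Our planner applies such a relaxation after conditioning, which lets us analyze its rounding under the true topology law.

## III. Preliminaries and Problem Formulation

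### A. General Notations

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\preceq$ for the semidefinite order. Positive constants $c,C$ may change from line to line. They depend only on the parameters $\sigma,Q,v_0,M$ below. The symbol $\asymp$ means equality up to such constants.

### B. Configurations and Cost

There are $N\ge3$ robots and $M$ static anchors in the plane. The robots move by

$$
\mathbf x_i^t=\mathbf x_i^{t-1}+\mathbf u_i^{t-1}+\mathbf w_i^t,\qquad t=1,\dots,L,
$$

with independent noises $\mathbf w_i^t\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$. A *plan* $\mathbf u$ is a deterministic choice of all controls.

Write $\mathbf x_i^t=\boldsymbol\mu_i^t+\mathbf e_i^t$, where $\boldsymbol\mu_i^t$ is the nominal position. Unless stated otherwise, the initial errors are independent $\mathcal N(0,v_0I)$ vectors, with $v_0\ge0$. Thus $\mathbf e_i^t$ has covariance $v_tI$, where $v_t=v_0+t\sigma^2$. Anchors have zero error.

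The link variable $s_{ij}^t$ is one if $\|\mathbf x_i^t-\mathbf x_j^t\|\le\rho$, and zero otherwise. Each link supplies one range reading, whose linearization at the nominal positions is

$$
r_{ij}^t=(\mathbf h_{ij}^t)^T(\mathbf e_i^t-\mathbf e_j^t)+\eta_{ij}^t. \tag{1}
$$

The noises $\eta_{ij}^t\sim\mathcal N(0,Q)$, $Q>0$, are independent. The unit vector $\mathbf h_{ij}^t$ points along $\boldsymbol\mu_i^t-\boldsymbol\mu_j^t$, and is arbitrary if that difference vanishes. Put $H_{ij}^t=\mathbf h_{ij}^t(\mathbf h_{ij}^t)^T$.

A *topology* $\mathcal E$ is a value of all link variables over the horizon. For a fixed topology, let $\Sigma_i^t(\mathcal E)$ be the covariance of $\mathbf e_i^t$ given all readings (1) in the network up to time $t$. This is the centralized Kalman covariance. As usual, it draws no information from the link variables themselves. For nonnegative weights, not all zero, the objective is

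$$
J(\mathbf u)=\sum_{i,t}\omega_i^tJ_i^t,\qquad J_i^t=\mathbb E\operatorname{tr}\Sigma_i^t(\mathcal E), \tag{2}
$$

where $\mathcal E$ has its true joint law.

### C. The Independence Assumption

Let $p_{ij}^t=\mathbb P(s_{ij}^t=1)$. Define $\hat J$ and $\hat J_i^t$ as in (2), but with all links independent and with these exact probabilities.

**Independence price problem:** Determine

$$
\mathrm{Under}=\sup\frac{J(\mathbf u)}{\hat J(\mathbf u)},\qquad
\mathrm{Over}=\sup\frac{\hat J(\mathbf u)}{J(\mathbf u)},\qquad
\mathrm{Regret}=\sup\frac{J(\hat{\mathbf u})}{\min_{\mathbf u\in\mathcal U}J(\mathbf u)}
$$

as functions of $N$ and $L$. The suprema range over $\rho$, the weights, the anchor and initial nominal positions, and the plans. In the last one, $\mathcal U$ is any finite set of plans and $\hat{\mathbf u}$ minimizes $\hat J$ on $\mathcal U$.

## IV. The Price of Independence and Its Removal

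We use two standard tail facts. The ratio $\Phi(-x)/\varphi(x)$ decreases on $\mathbb R$, and it is of order $1/(1+x)$ for $x\ge0$. We also use Borell's inequality [13], [14].

**Lemma 1.** *Let $X,Y$ be jointly Gaussian standard vectors in $\mathbb R^d$ with $\mathbb E XY^T=rI$, where $0\le r<1$. If Borel sets $A,B$ have Gaussian measures $\Phi(-\alpha)$ and $\Phi(-\beta)$, then*

$$
\mathbb P(X\in A,\,Y\in B)\le\mathbb P(X_1\ge\alpha,\,Y_1\ge\beta).
$$

### A. Reduction to the Links of One Robot

Fix a robot $i$ and a time $t$. Put $S=\sum_{j\ne i}s_{ij}^tH_{ij}^t$, where the sum includes the anchors.

**Lemma 2.** *Allow any Gaussian initial belief with joint covariance $\preceq v_0I$. Let the topology, and possibly the plan, have any law. For a $\sigma$-field $\mathcal F$, put $\bar S=\mathbb E[S\mid\mathcal F]$. Then*

$$
\mathbb E[\operatorname{tr}\Sigma_i^t\mid\mathcal F]\ge\operatorname{tr}\Big(\frac I{\sigma^2}+\frac{\bar S}Q\Big)^{-1}. \tag{3}
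$$

*If the summands of $S$ are independent given $\mathcal F$, then also*

$$
\mathbb E[\operatorname{tr}\Sigma_i^t\mid\mathcal F]\le\operatorname{tr}\Big(\frac I{v_t}+\frac{\bar S}{Q+2v_t}\Big)^{-1}\le Ct\operatorname{tr}(I+\bar S)^{-1}. \tag{4}
$$

*Proof.* See Appendix A. ∎

Define

$$
m_i^t=\lambda_{\min}\Big(\sum_{\text{robots }j\ne i}p_{ij}^tH_{ij}^t\Big)\le \frac N2,\qquad
a=\begin{cases}1,&M=0,\\ L,&M\ge1.\end{cases}
$$

**Corollary 1.** *In the model of Section III,*

$$
\min\{J_i^t,\hat J_i^t\}\ge c\Big(\frac t{aN}+\frac1{1+m_i^t}\Big),\qquad \hat J_i^t\le\frac{Ct}{1+m_i^t}. \tag{5}
$$

*Proof.* Apply Lemma 2 with trivial $\mathcal F$. The anchors add at most $M$ to the least eigenvalue. This gives the upper bound and the lower bound $c/(1+m_i^t)$.

For $M\ge1$, that lower bound is already at least $ct/(aN)$. For $M=0$, the centroid of the errors is independent of all their differences, at all times. Hence $\Sigma_i^t\succeq(v_t/N)I$ for every topology. ∎

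### B. The Worst Dependence

Let $b$ solve $\Phi(-b)=1/N$, so that $b\asymp\sqrt{\log N}$. Put

$$
p(z)=\Phi(-z/\sqrt2),\qquad \pi(z)=\Phi(z-b).
$$

For a crowd $z$ standard deviations beyond a straight range boundary, $p(z)$ is the probability of one link. The quantity $\pi(z)$ will measure the probability of losing all links. With $Z$ standard normal, define $f(0)=1$ and

$$
f(p(z))=\mathbb E\frac1{1+N\Phi(Z-z)},\qquad
\Pi_N(y)=N\max_{b/2\le z\le b}\pi(z)\min\{1,y\,p(z)\}.
$$

**Lemma 3.** *For every plan, $J_i^t\le Ct\,f\big(m_i^t/(2N)\big)$.*

*Proof.* We omit the indices $i,t$. Given $\mathbf e_i^t$, the links of robot $i$ at time $t$ are independent. Let $q_j$ be the conditional probability of its link to robot $j$, so that $\mathbb Eq_j=p_j$.

*One link.* We claim that

$$
\mathbb E\frac1{1+N\theta q_j}\le f(\theta p_j),\qquad 0<\theta\le1. \tag{6}
$$

The standard vectors $(\mathbf e_i^t-\mathbf e_j^t)/\sqrt{2v_t}$ and $\mathbf e_i^t/\sqrt{v_t}$ have correlation $1/\sqrt2$. Append to them an independent pair of standard coordinates with the same correlation, and call the results $X,Y\in\mathbb R^3$.

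Let $A$ be the product of the disk that defines the link with a subset of $\mathbb R$ of Gaussian measure $\theta$. Then $q=\mathbb P(X\in A\mid Y)$ satisfies $\mathbb E[q\mid\mathbf e_i^t]=\theta q_j$.

Choose $z$ with $p(z)=\theta p_j$, and put $q^*=\mathbb P(X_1\ge z/\sqrt2\mid Y)=\Phi(Y_1-z)$. By Lemma 1, for every $\tau\in[0,1]$,

$$
\mathbb E(q-\tau)_+=\sup_B\{\mathbb P(X\in A,Y\in B)-\tau\mathbb P(Y\in B)\}\le\mathbb E(q^*-\tau)_+.
$$

The means of $q$ and $q^*$ agree. Integrating against $\psi''(\tau)$, where $\psi(x)=1/(1+Nx)$, gives $\mathbb E\psi(q)\le\mathbb E\psi(q^*)$. Conditional Jensen now gives (6).

*All links.* By (4), it suffices to prove

$$
\mathbb E\operatorname{tr}\Big(I+\sum_jq_jH_j\Big)^{-1}\le2f(p),\qquad p=\frac m{2N}.
$$

This is trivial for $m=0$. Otherwise, retain only the robots with $p_j\ge p$. The others contribute at most $NpI$ to $\sum_jp_jH_j$. Summing over the retained robots from now on, we have

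$$
P=\sum_jp_jH_j\succeq(m-Np)I=NpI.
$$

Put $G_j=p_jP^{-1/2}H_jP^{-1/2}$ and $W=\sum_j(q_j/p_j)G_j$. Then $\sum_jG_j=I$. The matrix $\sum_jq_jH_j=P^{1/2}WP^{1/2}$ has the same eigenvalues as $W^{1/2}PW^{1/2}\succeq NpW$.

For a unit eigenvector $\mathbf g$ of $W$, the eigenvalue is the average of the numbers $q_j/p_j$ with weights $\mathbf g^TG_j\mathbf g$. Jensen's inequality therefore gives

$$
\operatorname{tr}\Big(I+\sum_jq_jH_j\Big)^{-1}\le\operatorname{tr}(I+NpW)^{-1}\le\sum_j\frac{\operatorname{tr}G_j}{1+N(p/p_j)q_j}.
$$

Take expectations, apply (6) with $\theta=p/p_j$, and use $\sum_j\operatorname{tr}G_j=2$. ∎

**Lemma 4.** *For $y\ge1$ and $0\le p\le1/2$,*

$$
f(p)\le C\,\Pi_N(y)\Big(\frac1N+\frac1{y(1+Np)}\Big). \tag{7}
$$

*Moreover, $\Pi_N(1)\asymp N^{2/3}(\log N)^{-5/6}$, and $\Pi_N(N^\ell)=N^{\gamma(\ell)+o(1)}$ for fixed $\ell\ge0$.*

*Proof.* See Appendix B. ∎

### C. The Main Theorem

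**Theorem 1.** *Consider the model of Section III, with $\sigma,Q,v_0,M$ fixed and $1\le L\le N$. If $M\ne1$, then*

$$
\begin{aligned}
c\,a\,\Pi_N(L/a)&\le\mathrm{Under}\le C\,a\,\Pi_N(L/a),\\[2pt]
\frac{cL}{\log^2(2L)}&\le\mathrm{Over}\le CL,\\[2pt]
\frac{c\,a\,\Pi_N(L^2/a)}{\log^2(2L)}&\le\mathrm{Regret}\le C\,a\,\Pi_N(L^2/a).
\end{aligned}
$$

*The upper bounds also hold for $M=1$. For large $N$, the lower bound on regret is attained with two plans, of which the ML planner selects the better.*

Since $\Pi_N(1)\le\Pi_N(y)\le y\Pi_N(1)$, both Under and Regret have order $N^{2/3}(\log N)^{-5/6}$ for bounded $L$. Lemma 4 also gives the table in Section I.

*Proof.* The lower bounds are proved in Section V. For the upper bounds, put

$$
F=\sum_{i,t}\frac{\omega_i^t\,t}{aN},\qquad D(\mathbf u)=\sum_{i,t}\frac{\omega_i^t}{1+m_i^t}.
$$

The number $F$ does not depend on the plan. By (5),

$$
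F+D(\mathbf u)\le C\min\{J(\mathbf u),\hat J(\mathbf u)\},\qquad \hat J(\mathbf u)\le CL\,D(\mathbf u). \tag{8}
$$

This proves $\mathrm{Over}\le CL$. Lemmas 3 and 4 give, for every $y\ge1$,

$$
J(\mathbf u)\le C\,a\,\Pi_N(y)\Big(F+\frac L{ay}D(\mathbf u)\Big). \tag{9}
$$

Taking $y=L/a$ and using (8) bounds Under.

Now let $\hat{\mathbf u}$ minimize $\hat J$, and let $\mathbf u^*$ minimize $J$. By (8), $F\le CJ(\mathbf u^*)$ and

$$
D(\hat{\mathbf u})\le C\hat J(\hat{\mathbf u})\le C\hat J(\mathbf u^*)\le CL\,J(\mathbf u^*).
$$

Applying (9) to $\hat{\mathbf u}$ with $y=L^2/a$ bounds Regret. ∎

The upper bounds never use the shape of the disk. They remain valid when each link is the event that the relative position lies in a Borel set fixed by the plan.

### D. The Conditional Planner

Call a robot a *leader* if it carries a positive weight, and a *follower* otherwise. As in the experiments of [1], the leaders' controls are prescribed. Each follower $j$ has an explicit list $\mathcal A_j$ of control sequences. Simulation can estimate $J$ for one plan, but there are $\prod_j|\mathcal A_j|$ plans.

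Let $\zeta$ consist of all initial positions and the leaders' trajectories. Given $\zeta$, follower $j$ using $u\in\mathcal A_j$ has a Gaussian position at time $t$, with covariance $t\sigma^2I$. Its conditional link probability $q_{ij}^t(u,\zeta)$ to leader $i$ is thus a single-link probability of the kind computed in [1]. We regard leaders and anchors as having one candidate each, with $q_{ij}^t\in\{0,1\}$.

For probability vectors $\lambda_j$ on $\mathcal A_j$, define

$$
g_\zeta(\lambda)=\sum_{i,t}\omega_i^t\operatorname{tr}\Big(\frac I{\sigma^2}+\frac1Q\sum_{j\ne i}\sum_{u\in\mathcal A_j}\lambda_j(u)\,q_{ij}^t(u,\zeta)H_{ij}^t(u)\Big)^{-1}.
$$

**Algorithm 1: Conditional planner**

1. Start with every $\lambda_j$ uniform.
2. For $T$ iterations, draw a fresh $\zeta$ and take a projected gradient step on $g_\zeta$.
3. Let $\bar\lambda$ be the average of the iterates.
4. Draw each follower's control sequence independently from $\bar\lambda_j$.

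**Theorem 2.** *Allow any anchors and any Gaussian initial belief with joint covariance $\preceq v_0I$. With prescribed leader controls and listed follower candidates, Algorithm 1 returns a plan satisfying*

$$
\mathbb E J(\mathbf u)\le(1+\varepsilon)\,\kappa\min_{\mathbf u'}J(\mathbf u'),\qquad
\kappa=\max\Big\{\frac{v_L}{\sigma^2},\,1+\frac{2v_L}Q\Big\}.
$$

*The number of arithmetic operations, random samples and single-link evaluations is polynomial in $N$, $M$, $L$, $\sum_j|\mathcal A_j|$, $\sigma^2/Q$ and $1/\varepsilon$.*

*Proof.* The function $g=\mathbb Eg_\zeta$ is convex. At the vertex corresponding to a plan $\mathbf u'$, inequality (3) gives $g\le J(\mathbf u')$. Hence $\min g\le\min J$.

Suppose that the candidates are drawn independently from $\lambda$. Given $\zeta$, the matrix $s_{ij}^tH_{ij}^t$ depends only on the candidate and motion noise of node $j$. These matrices are therefore conditionally independent. The first inequality in (4) gives $\mathbb EJ(\mathbf u)\le\kappa g(\lambda)$.

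It remains to minimize $g$. Normalize the weights to sum to one, and put $A=\sum_j|\mathcal A_j|$. The domain has diameter at most $R=\sqrt{2A}$. The gradient of $g_\zeta$ has norm at most $G=\sqrt A\,\sigma^4/Q$. With step size $R/(G\sqrt T)$, the standard bound for averaged projected stochastic gradients [17] is

$$
\mathbb Eg(\bar\lambda)\le\min g+RG/\sqrt T.
$$

Finally, $\min g\ge2/(\sigma^{-2}+(N+M)/Q)$. A polynomial $T$ thus makes the last term at most $\varepsilon\min g$. ∎

For one step from known positions, $\kappa=1+2\sigma^2/Q$.

## V. Extremal Scenarios and Results

This section proves the lower bounds. There is one leader, numbered $1$, and $\xi_j^t$ denotes the horizontal component of $\mathbf e_j^t$. In Theorem 1 we may assume that $N$ is large, since otherwise all its quantities lie between positive constants.

Unless stated otherwise, we let $\rho\to\infty$ with $N,L$ fixed. Links of nominal length $\rho+O(1)$ then become half-plane events, and the remaining links become deterministic. There are finitely many topologies and the costs are bounded, so $J$ and $\hat J$ converge. The estimates below consequently hold for large finite $\rho$.

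Robots placed together on an axis occupy distinct points of that axis, within $1/\rho$ of each other. A *parked* node is at nominal distance at least $3\rho$ from all others. Nodes that are not mentioned are parked.

### A. A Leader at the Edge of Two Crowds

Fix $z\in[b/2,b]$, and write $p=p(z)$, $\pi=\pi(z)$ and $n=\lfloor N/4\rfloor$. Note that $Np\ge N^{1/2-o(1)}$.

At time $t$, put the leader at the origin. Put $n$ robots at distance $\rho+z\sqrt{v_t}$ to its east, and $n$ more at the same distance to its north. If $M\ge2$, put anchors at $(3\rho/2,0)$ and $(0,3\rho/2)$.

Each crowd is completely linked, and its readings are parallel to its axis. The leader is linked to an eastern robot $j$ exactly when

$$
\xi_1^t-\xi_j^t\ge z\sqrt{v_t}, \tag{10}
$$

an event of probability $p$.

Suppose that the leader has $d\ge1$ eastern links. For each linked robot $j$, add the leader's reading to $j$ and $1/n$ times the sum of $j$'s readings within its crowd, with consistent signs. Average over these $d$ robots. The result estimates $\xi_1^t-\bar\xi^t$ with error variance at most $Q/d+Q/n$, where $\bar\xi^t$ is the crowd's mean error.

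Without anchors, $\bar\xi^t$ has variance $v_t/n$. With anchors, it is measured with variance $Q/n$. In either case it adds at most $CL/(aN)$ to the error.

In the product model, $\mathbb P(d<np/2)\le e^{-np/8}\le N^{-2}$. The vertical coordinate behaves in the same way. Hence

$$
\hat J_1^t\le C\Big(\frac L{aN}+\frac1{Np}\Big). \tag{11}
$$

Now give weight only to the leader at time $L$, and keep the crowds at their time-$L$ positions throughout. In plan $\mathbf u_A$, the leader is parked before time $L$ and then moves to the origin.

With probability at least $3\pi/4$, we have $\xi_1^L\le(z-b)\sqrt{v_L}$ and $\xi_j^L>-b\sqrt{v_L}$ for every eastern robot. By (10), the leader then has no horizontal reading at all. Thus

$$
J(\mathbf u_A)\ge cL\pi,\qquad \hat J(\mathbf u_A)\le C\Big(\frac L{aN}+\frac1{Np}\Big). \tag{12}
$$

### B. Relay Chains That the Product Model Distrusts

We next use dependence in time to make a good plan look bad. Suppose first that $L$ exceeds a large absolute constant $L_0$. Put

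$$
k=1+\lceil14\log L\rceil,\qquad t_0=L-2k+1\ge L/2.
$$

From the unused robots, form $K$ horizontal and $K$ vertical chains of $k$ robots each, where $1\le K\le N/(8k)$. We describe the horizontal chains. The vertical ones are analogous.

1. At time $t_0$, the first robot of each chain visits the eastern crowd.
2. For $l=1,\dots,k-1$, robots $l$ and $l+1$ of each chain make a *handoff* at a private site, at times $t_0+2l-1$ and $t_0+2l$. The receiver stands first at distance $\rho$ east of the giver, and then at distance $\rho-\sigma\sqrt L$ west of it.
3. At time $L$, the last robots stand at distance $\rho/4$ east of a remote meeting point. The last robots of the vertical chains stand north of the same point.

In plan $\mathbf u_B$, the leader is parked before time $L$ and then moves to the meeting point. The chains move in the same way in $\mathbf u_A$, which does not affect (12). The two plans differ only in the leader's last control.

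Let $\Delta,\Delta'$ be the receiver's horizontal error minus the giver's at the two times of a handoff. Its links occur when $\Delta\le0$ and $\Delta'\ge-\sigma\sqrt L$, respectively. The handoff *fails* if neither occurs. A chain is *complete* if none of its handoffs fails.

*The true law.* Failure requires $\Delta'-\Delta<-\sigma\sqrt L$. This difference has variance $2\sigma^2$, so the probability is at most $e^{-L/4}$. Different chains are independent. Therefore more than half of the horizontal chains are incomplete with probability at most

$$
2^K(ke^{-L/4})^{K/2}\le e^{-LK/10}.
$$

Along a complete chain, add the first robot's averaged readings to the crowd, one reading from each handoff, and the final reading to the leader. The sum estimates $\xi_1^L-\bar\xi^{t_0}$. Its error consists of $O(k)$ motion increments and range-noise terms of bounded variance. For a fixed topology, these errors are independent across chains. Averaging over the complete chains, and treating $\bar\xi^{t_0}$ as before, gives

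$$
J(\mathbf u_B)\le C\Big(\frac L{aN}+\frac kK\Big). \tag{13}
$$

*The product law.* Since $\operatorname{Var}\Delta'\ge L\sigma^2$, each handoff now fails with probability at least $\Phi(-1)/2>0.07$, independently of the others. The number $\chi$ of complete chains satisfies

$$
\mathbb E\chi\le2K(0.93)^{k-1}\le 2K/L.
$$

Let $U$ contain the leader and all chain robots joined to the end of their chain by successful handoffs, excluding first robots. Then $|U|\le2Kk$, and at most $2\chi$ links leave $U$.

Let $\Lambda$ be the posterior information matrix of all errors. Consider the displacement $\phi$ that moves each robot of $U$ east by $\min\{1,t/t_0\}$ at time $t$, and leaves the others fixed. Links within $U$ do not detect it, so

$$
\phi^T\Lambda\phi\le\frac{2Kk}{t_0\sigma^2}+\frac{2\chi}Q.
$$

This displacement changes $\xi_1^L$ by one. By Cauchy–Schwarz, the posterior variance of $\xi_1^L$ is at least $1/(\phi^T\Lambda\phi)$. Jensen's inequality gives

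$$
\hat J(\mathbf u_B)\ge\frac{cL}{Kk}. \tag{14}
$$

If $L\le L_0$, put the weight at time $1$ and use only the final formations, with $k=1$ and $v_1$ in place of $v_L$. In plan $\mathbf u_B$ the leader has $S=KI$, so both costs have order $1/K$ by Lemma 2. Thus (12)–(14) hold in this case too.

### C. Completion of the Proof of Theorem 1

By (12),

$$
\frac{J(\mathbf u_A)}{\hat J(\mathbf u_A)}\ge c\,aN\pi\min\{1,(L/a)p\}.
$$

Maximizing over $z$ gives the lower bound on Under. Taking $K=1$ in (13) and (14), and using $L\le N$, gives $\mathrm{Over}\ge cL/k^2$.

For the regret, take

$$
K=\big\lfloor c_0\min\{N,LNp\}/k\big\rfloor,
$$

with a small constant $c_0\le1/8$. The expression inside the floor tends to infinity. If $c_0$ is small enough, (12) and (14) give $\hat J(\mathbf u_A)<\hat J(\mathbf u_B)$, so the product model selects $\mathbf u_A$. However, (12) and (13) give

$$
\frac{J(\mathbf u_A)}{J(\mathbf u_B)}\ge\frac{cL\pi}{k^2\big(L/(aN)+1/(LNp)\big)}\ge\frac{c\,aN\pi}{k^2}\min\{1,(L^2/a)p\}.
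$$

Maximizing over $z$ gives the stated bound, which tends to infinity with $N$.

In the nominal topology, the leader has no links under $\mathbf u_A$ and has links under $\mathbf u_B$. The ML planner therefore selects $\mathbf u_B$. ∎

### D. Milder Scenarios

Large errors do not require fast motion, a terminal cost or a choice of route for the leader. For one step, they do not require a large range either.

**Proposition 1.** *Let $M=0$ and let $N$ be large.*

*(i) For $L=1$, zero controls and any fixed $\rho>0$, the ratio $J/\hat J$ can be $N^{2/3-o(1)}$.*

*(ii) For $L\le N$ and large $\rho$, the ratio $J/\hat J$ can be at least $c\,\Pi_N(L)/\log N$, with the running cost $\sum_t\operatorname{tr}\Sigma_1^t$ and controls of norm at most $b\sigma$.*

*(iii) For $L=1$ and large $\rho$, the regret can be at least $c\sqrt N(\log N)^{-3/4}$, with a prescribed leader and at most two candidates per follower.*

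*Proof.* (i) Take $z=2b/3$. Put the two crowds on their axes at distances between $z\sqrt{v_1}$ and $z\sqrt{v_1}+1$ from the leader, and add all unused robots to the northern crowd. Each link of the leader has probability $e^{-z^2/4+O(z)}=N^{-2/9+o(1)}$. By (5), $\hat J\le N^{-7/9+o(1)}$.

There is no eastern link if $\xi_1^1\le(z-b)\sqrt{v_1}-\rho$ and all eastern robots have $\xi_j^1>-b\sqrt{v_1}$. This event has probability $N^{-1/9+o(1)}$, so $J\ge N^{-1/9-o(1)}$.

(ii) Maintain the formation of Section V-A at every time. The controls have norm at most $z(\sqrt{v_t}-\sqrt{v_{t-1}})\le b\sigma$, and (11) holds for every $t$.

Fix $t$ and put $\tau_0=\lceil t(1-b^{-2})\rceil$. Consider three independent events:

- All eastern robots have $\xi_j^\tau>-b\sqrt{v_t}$ for all $\tau\le t$.
- The leader has $\xi_1^{\tau_0}\le(z-b-2/b)\sqrt{v_t}$.
- The leader has $\xi_1^\tau-\xi_1^{\tau_0}\le\sqrt{v_t}/b$ for $\tau_0\le\tau\le t$.

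By Lévy's maximal inequality, the first has probability at least $1-2n/N\ge1/2$, and the third at least $1-2\Phi(-1)$. The second has probability at least $\Phi(z-b-C/b)\ge c\pi$.

For $\tau_0\le\tau\le t$ we have $z\sqrt{v_\tau}\ge(z-1/b)\sqrt{v_t}$. On the intersection of the three events, (10) therefore fails throughout this interval. At least $t/b^2$ horizontal increments of the leader remain unobserved, so $J_1^t\ge c\pi t/b^2$. Sum over $t$, compare with (11), and maximize over $z$.

(iii) Take $z=b/2$ and $z'=z+1/b$. Each robot of the two crowds may take its position from Section V-A, or the position on the opposite side of the leader at distance $\rho+z'\sqrt{v_1}$.

In the product model, the original one-sided formation is the unique optimum. Compared with any other choice, it has the same measurement axes, a superset of the follower links, and leader link probabilities that are at least as large, with one strictly larger. Its true cost is at least $c\Phi(-b/2)$, as in (12).

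Now split each crowd evenly between its two sides. Whatever the leader's error, one side of each axis has conditional link probabilities at least $\Phi(-z')\ge c\Phi(-b/2)$. By (4), this plan has true cost at most $C/(N\Phi(-b/2))$. The regret is therefore at least

$$
cN\Phi(-b/2)^2\asymp\sqrt N(\log N)^{-3/4}.\qquad ∎
$$

In (iii), the product model gathers the followers on two sides when they should surround the leader. Algorithm 1 has a constant ratio on the same instances.

### E. The Horizon Factor Cannot Be Removed

**Theorem 3.** *Fix $0<\varepsilon<1$. Unless NP = RP, no randomized polynomial-time algorithm achieves expected ratio $L^{1-\varepsilon}$ for the problem of Theorem 2. This holds with $\sigma=Q=1$, $v_0=0$, one leader, one anchor and two candidates per follower, when the range and weights are part of the input.*

*Proof.* Take a 3-SAT formula with $d$ clauses and at most $3d$ variables. Put

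$$
T=\lceil(23d^2)^{1/\varepsilon}\rceil,\qquad L=dT,\qquad\rho=6L^2.
$$

There is one follower per variable, with one candidate for each truth value. The anchor, the stationary leader and the followers' parking sites are at least $10\rho$ apart. The leader has weight one at times $T,2T,\dots,dT$.

If a candidate satisfies clause $l$, its follower visits the anchor at times $lT-3,lT-2$ and the leader at times $lT-1,lT$. Each visit is first from the east and then from the north, at distance $\rho/4$. At all other times the follower is parked.

All nominal distances are at most $\rho/2$ or at least $2\rho$. The topology is thus nominal unless some error exceeds $\rho/4$. Since $N\le L$, Chebyshev's inequality bounds the probability of this exception by $32L^3/\rho^2\le1/L$.

In the nominal topology, a satisfied clause lets each coordinate of the leader be estimated with an error made of two range noises and at most three motion increments. Its term in $J$ is therefore at most $9+2L\cdot L^{-1}=11$, where $9=5+4$ is the sum over the two coordinates. A satisfying assignment has $J\le11d$.

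If a clause is unsatisfied, the leader has no link for $T$ steps in the nominal topology. Then $J\ge2T(1-1/L)\ge T$.

Suppose that the formula is satisfiable. By Markov's inequality, the algorithm returns a plan of cost at most $22dL^{1-\varepsilon}<T$ with probability at least $1/2$. That plan is a satisfying assignment, which can be checked. ∎

## VI. Conclusions and Future Works

For identical robots with independent Gaussian errors and the linearized covariance cost, three conclusions follow.

1) Exact link probabilities do not ensure good plans. At a bounded horizon, multiplying them loses a worst-case factor of order $N^{2/3}(\log N)^{-5/6}$.

2) At long horizons, dependence among simultaneous links can make a bad plan look good, and dependence in time can make a good plan look bad. The two errors combine in the regret.

3) For prescribed leaders and listed follower candidates, conditioning restores a guarantee that is independent of team size.

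These are worst-case results for large teams, so they do not conflict with the improvements that [1] observed for small ones. The factor $\log^2(2L)$ in Theorem 1 remains open, as do the sharp laws for exactly one anchor, for correlated initial beliefs and for regret under a speed limit. Theorem 2 also leaves open the case in which many weighted robots choose their own controls.

## Appendix A: Proof of Lemma 2

For every fixed plan and topology,

$$
\Big(\frac I{\sigma^2}+\frac SQ\Big)^{-1}\preceq\Sigma_i^t\preceq\Big(\frac I{v_t}+\frac S{Q+v_t}\Big)^{-1}. \tag{15}
$$

For the lower bound, reveal all initial errors and all motion noises except $\mathbf w_i^t$. This can only reduce the covariance. The only readings that still involve $\mathbf w_i^t$ are those of robot $i$ at time $t$, and they carry information $S/Q$.

For the upper bound, discard all other readings. Add an independent Gaussian vector to the time-$t$ errors of all nodes, so that their joint covariance becomes $v_tI$. This cannot reduce the posterior covariance, because revealing the added vector restores the previous model. Each neighbor's error now acts as independent measurement noise of variance $v_t$. This proves (15).

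Inequality (3) follows from (15) and the convexity of the trace of the inverse.

For (4), let $A\succeq I$ be fixed, and let $X$ be random with $0\preceq X\preceq\beta I$. Put $Y=A^{-1/2}XA^{-1/2}$, so that $0\preceq Y\preceq\beta I$. Then

$$
\mathbb E(I+Y)^{-1}\preceq I-\frac{\mathbb EY}{1+\beta}\preceq\Big(I+\frac{\mathbb EY}{1+\beta}\Big)^{-1}.
$$

Consequently, $\mathbb E(A+X)^{-1}\preceq\big(A+\mathbb EX/(1+\beta)\big)^{-1}$.

Take $\beta=v_t/(Q+v_t)$, and apply this inequality conditionally on $\mathcal F$ to the summands of $\beta S$, one at a time. Since $\beta/(1+\beta)=v_t/(Q+2v_t)$, the upper bound in (15) yields the first inequality in (4). The second follows from $v_t\le Ct$ and $v_t/(Q+2v_t)\ge c$. ∎

## Appendix B: Proof of Lemma 4

We may assume that $N$ is large. Write $p=p(z)$ with $z\in[0,\infty]$. It suffices for (7) to show that

$$
\min\{N,y(1+Np)\}\,f(p)\le C\,\Pi_N(y). \tag{16}
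$$

For $0\le z\le b$ we have $Np\ge1$, so the left side is at most $2N\min\{f(p),\,y\,p\,f(p)\}$. Also,

$$
f(p)=\int_{\mathbb R}\frac{\varphi(r-z)}{1+N\Phi(-r)}\,dr.
$$

For $r\le b$, monotonicity of $\Phi(-r)/\varphi(r)$ gives $N\Phi(-r)\ge\varphi(r)/\varphi(b)$. The integrand is then at most $\varphi(b-z)e^{-z(b-r)}$. Splitting the integral at $0$ and $b$ gives

$$
f(p)\le\frac2N+\varphi(b-z)\min\{b,1/z\}+\pi(z). \tag{17}
$$

We use $1/N\le\pi(z)$ and the identity

$$
\frac{z^2}4+\frac{(b-z)^2}2=\frac{b^2}6+\frac34(z-z_*)^2,\qquad z_*=\frac{2b}3. \tag{18}
$$

*Case $b/2\le z\le b$.* The tail estimate and (17) give $f(p)\le C\pi(z)$. This proves (16).

*Case $z>b$.* Use $p\le p(b)$ and $f(p)\le1=2\pi(b)$, and compare with $z=b$ in the definition of $\Pi_N$.

*Case $0\le z<b/2$.* Since $f(p(z))$ increases with $z$, the first case gives $f(p)\le C\pi(z_*)$. By (17), we also have $f(p)\le Cb\,\varphi(b-z)$. Together with $p\le e^{-z^2/4}$ and (18), this gives

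$$
p\,f(p)\le Cb\,e^{-b^2/6-b^2/48}\le Cb^{-2}e^{-b^2/6}\le C\,p(z_*)\pi(z_*).
$$

Comparing with $z=z_*$ proves (16).

For the asymptotics, the tail estimate and (18) show that, on $[b/2,b]$,

$$
p(z)\pi(z)\asymp\frac{\exp\big(-b^2/6-\tfrac34(z-z_*)^2\big)}{b(1+b-z)}.
$$

The maximum has order $b^{-2}e^{-b^2/6}$. Since $e^{-b^2/2}\asymp b/N$,

$$
\Pi_N(1)\asymp N^{2/3}b^{-5/3}\asymp N^{2/3}(\log N)^{-5/6}.
$$

Finally, put $z=\alpha b$. Uniformly for $1/2\le\alpha\le1$, we have $p(z)=N^{-\alpha^2/2+o(1)}$ and $\pi(z)=N^{-(1-\alpha)^2+o(1)}$. The exponent of $\Pi_N(N^\ell)$ is therefore

$$
\max_{1/2\le\alpha\le1}\Big[1-(1-\alpha)^2+\min\{0,\ell-\alpha^2/2\}\Big].
$$

In the three regimes, the maximum is attained at $\alpha=2/3$, $\sqrt{2\ell}$ and $1$, respectively. Its value is $\gamma(\ell)$. ∎
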